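# SEMIDEFINITE MATRIX RANK MINIMIZATION WITH EXACT RELAXATION FOR EVERY RIGHT-HAND SIDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider minimizing the rank of a real positive semidefinite matrix subject to $\mathcal A(X)=b$. Call $\mathcal A$ totally exact if, for every feasible $b$, every $p\in(0,1]$ and every positive definite weight, all minimizers of the weighted Schatten $p$-norm have minimal rank. We determine all totally exact transformations. After a congruence and a Schur complement reduction, what remains is either nothing, the traceless part of a matrix, or a Stein transformation $Y\mapsto Y-MYM^\top$ with $M^2=\pm I$. For rational data, total exactness can be decided in polynomial time, whereas the same property for the unweighted trace alone is coNP-hard. We also prove a converse to least element theory. The rank problem and its unweighted trace relaxation have the same solution set for every feasible $b$ if and only if every feasible set has a least element. This happens exactly when $\ker\mathcal A$ is spanned by one semidefinite matrix or by a face of the cone.

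**Key words.** Rank minimization, Exact relaxation, Schatten $p$-norm, Least element, Stein equation.

**AMS subject classifications.** 15B48, 90C22, 90C26, 90C60.

## 1. Introduction.

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices and $\mathcal S^n_+$ the positive semidefinite cone. Given a linear transformation $\mathcal A:\mathcal S^n\to\mathbb R^m$ and $b\in\mathbb R^m$, the semidefinite matrix rank minimization problem is

$$(P)\qquad \min\{\operatorname{rank}X:\ \mathcal A(X)=b,\ X\in\mathcal S^n_+\}.$$

It arises in control, statistics and localization [5], and it is NP-hard. One therefore solves

$$(P_{p,W})\qquad \min\{\|W^{1/2}XW^{1/2}\|_p^p:\ \mathcal A(X)=b,\ X\in\mathcal S^n_+\},$$

where $0<p\le1$, $W\succ0$ and $\|Y\|_p^p=\sum_i\lambda_i(Y)^p$. For $p=1$ the objective is $\langle W,X\rangle$. Weights are used in reweighting algorithms. They also record the choice of coordinates, which does not affect the rank.

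The basic question is when these relaxations solve $(P)$. Restricted isometry and null space conditions [17, 20, 21] give an answer when $b$ comes from a matrix of small rank, but checking such conditions is hard already for vectors [19]. Structural results have no such restriction on the rank. Mesbahi and Papavassilopoulos [13] and Parrilo and Khatri [15] proved exactness of the trace for certain matrix inequalities. Luo and Xiu [12] treated the extended Lyapunov equation $AX+XA^\top+A_1XA_1^\top+BB^\top=0$. They showed that its feasible set, if nonempty, has a least element, which is the unique solution of both $(P)$ and $(P_{p,I})$ for all $p\in(0,1]$. These results give sufficient conditions and leave open which other constraints behave in the same way.

In linear programming, the analogous questions have complete answers once the right-hand side is allowed to vary. Hoffman and Kruskal [10] characterized integrality for all integral right-hand sides by total unimodularity, and Seymour's decomposition [18] made this property recognizable in polynomial time. Cottle and Veinott [4] characterized least elements of polyhedra. For the semidefinite cone, the closest classification results known to us concern cones generated by rank one matrices [2, 3, 8]. They describe one homogeneous system at a time.

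Our aim is to obtain such complete answers for $(P)$. Call $\mathcal A$ **totally exact** if every solution of $(P_{p,W})$ solves $(P)$, for all feasible $b$, all $p\in(0,1]$ and all $W\succ0$. We prove the following.

- $\mathcal A$ is totally exact if and only if, up to congruence, it has the same kernel as one of the normal forms (3.1) below (Theorem 3.5).
- For rational $\mathcal A$ this can be decided in polynomial time. If only $p=1$ and $W=I$ are required, the decision problem is coNP-hard (Theorem 3.6).
- $(P)$ and $(P_{1,I})$ have the same solution set for all feasible $b$ if and only if all feasible sets have least elements. Exactly two families of kernels have this property (Theorem 3.7).

The ingredients of the normal forms are classical. They include the shorted operator [1] and the semidefinite embedding of a rectangular matrix [5]. To our knowledge, the completeness of the list, the complexity results and the converse theorem are new.

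Section 2 translates exactness into properties of $\ker\mathcal A$. Section 3 contains the main results, and Section 4 concludes.

## 2. Preliminaries.

Write $\mathcal V=\ker\mathcal A$ and $\mathcal R=\mathcal V^\perp$. The nonempty feasible sets $(X+\mathcal V)\cap\mathcal S^n_+$ are called *fibers*. A matrix $X\succeq0$ is *minimal* if its fiber contains no other $Y$ with $Y\preceq X$. By compactness, every element of a fiber lies above a minimal one. The numbers of positive and negative eigenvalues of $Z$ are denoted by $i_+(Z)$ and $i_-(Z)$.

Put $x\odot y=xy^\top+yx^\top$. For subspaces $U,U'\subseteq\mathbb R^n$, let $U\odot U'$ be the span of these products with $x\in U$ and $y\in U'$. Then $\mathcal S(U):=U\odot U$ consists of the symmetric matrices with range in $U$. Set $\mathcal V_U=\mathcal V\cap\mathcal S(U)$. The restrictions to $U$ of the quadratic forms in $\mathcal R$ make up the annihilator of $\mathcal V_U$.

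Borrowing from matroid theory, we call $U$

- *independent* if $\mathcal V_U=\{0\}$, and *dependent* otherwise;
- *acyclic* if $\mathcal V_U\cap\mathcal S^n_+=\{0\}$;
- a *circuit* if it is a minimal dependent subspace.

These notions are compatible with congruences $X\mapsto TXT^\top$, so we may change coordinates when using them.

**LEMMA 2.1.** *Let $X\succeq0$ have range $U$.*

*(i) $X$ is an extreme point of its fiber if and only if $U$ is independent. It is minimal if and only if $U$ is acyclic.*

*(ii) If $X$ solves $(P)$, then $U$ is independent.*

*(iii) $U$ is acyclic if and only if some $Q\in\mathcal R$ is positive definite on $U$. In that case, if $\Pi$ is the orthogonal projector onto $U^\perp$, then $W_\epsilon=\Pi+\epsilon Q\succ0$ for small $\epsilon>0$, and $X$ minimizes $\langle W_\epsilon,\cdot\rangle$ on its fiber.*

*Proof.* We have $X\pm\epsilon Z\succeq0$ for small $\epsilon$ exactly when $Z\in\mathcal S(U)$. Also, $0\preceq Z\preceq X$ implies $Z\in\mathcal S(U)$. This gives (i). If $0\ne Z\in\mathcal V_U$, moving from $X$ along $Z$ or $-Z$ reaches a feasible matrix of smaller rank, which gives (ii).

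The equivalence in (iii) is the separation theorem in $\mathcal S(U)$. A Schur complement shows that $W_\epsilon\succ0$. Finally, $\langle Q,\cdot\rangle$ is constant on fibers and $\langle\Pi,X\rangle=0$. $\square$

**PROPOSITION 2.2.** *The following are equivalent:*

*(a) $\mathcal A$ is totally exact;*

*(b) for all feasible $b$ and all $W\succ0$, every solution of $(P_{1,W})$ solves $(P)$;*

*(c) in each fiber, all minimal elements have the same rank.*

*When they hold, every acyclic subspace is independent.*

*Proof.* Clearly (a) implies (b). Under (b), every minimal element solves $(P)$ by Lemma 2.1(iii). This gives (c) and, by Lemma 2.1(ii), the last assertion. The objective of $(P_{p,W})$ is strictly increasing in the semidefinite order [12, Corollary 2.4], so its minimizers are minimal. Solutions of $(P)$ are minimal too. Hence (c) implies (a). $\square$

The next result is a necessary and sufficient null space condition for the nonconvex relaxations alone.

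**PROPOSITION 2.3.** *Fix $p\in(0,1)$. The following are equivalent:*

*(a) for all feasible $b$ and all $W\succ0$, every solution of $(P_{p,W})$ solves $(P)$;*

*(b) in each fiber, all extreme points have the same rank;*

*(c) if $Z\in\mathcal V$ and $\operatorname{ran}Z$ has an independent subspace of codimension $d\le i_-(Z)$, then $i_+(Z)\le d$.*

*Proof.* The objective is strictly concave, so its minimizers are extreme. With Lemma 2.1(ii), this shows that (b) implies (a).

Assume (a), and let $X$ be extreme with range $U$. Take $W_\epsilon$ as in Lemma 2.1, and let $X_\epsilon$ solve $(P_{p,W_\epsilon})$ in the fiber of $X$. Since $\operatorname{tr}Y\le\|Y\|_p\le n^{1/p}\operatorname{tr}Y$ for $Y\succeq0$,
$$\langle W_\epsilon,X_\epsilon\rangle\le n^{1/p}\langle W_\epsilon,X\rangle=O(\epsilon).$$
Thus $\langle\Pi,X_\epsilon\rangle\to0$, while $\langle Q,X_\epsilon\rangle$ is constant. So $X_\epsilon$ is bounded and its limit points lie in $\mathcal S(U)$. Independence gives $X_\epsilon\to X$. Hence $\operatorname{rank}X\le\operatorname{rank}X_\epsilon$ for small $\epsilon$, and $X$ solves $(P)$. This proves (b).

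Assume (b), and take $Z,d$ as in (c). Put $G=\operatorname{ran}Z$, $s=i_+(Z)$, $t=i_-(Z)$ and $k=s+t-d\ge s$. The independent $k$-dimensional subspaces of $G$ form a nonempty Zariski open set, so they are dense. Therefore one of them, $U$, contains an $s$-dimensional subspace $U_1$ on which the form $(Z|_G)^{-1}$ is positive definite. Let $U_2$ be the orthogonal complement of $U_1$ for this form. Then $Z=X_1-X_2$, where $X_i\succeq0$ has range $U_i$. Choose $X_0\succeq0$ with range $U\cap U_2$. The matrix $X_1+X_0$ has range $U$, so it is extreme, and its fiber contains $X_2+X_0$, of rank $t$. Thus $k\le t$, that is, $s\le d$.

Finally, suppose (b) fails. Then some fiber contains $X$ with independent range $U$ and $X'$ with range $U'$ of smaller dimension. Put $Z=X-X'$ and $d=\dim(U+U')-\dim U$. Inside $U+U'$, the form $Z$ is negative definite on $U^\perp$ and positive definite on $U'^\perp$. Hence $i_-(Z)\ge d$ and $i_+(Z)>d$. The independent subspace $U\cap\operatorname{ran}Z$ has codimension at most $d$ in $\operatorname{ran}Z$, so (c) fails. $\square$

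We also need a classical theorem on commutative division algebras.

**LEMMA 2.4** (Hopf [11]). *If a symmetric bilinear map $\beta:\mathbb R^k\times\mathbb R^k\to\mathbb R^k$ satisfies $\beta(x,y)\ne0$ for all nonzero $x,y$, then $k\le2$.*

## 3. Main results.

Split $\mathbb R^n=H\oplus N\oplus F$ into coordinate blocks of sizes $n_1,n_2,n_3\ge0$, and partition $X=(X_{ij})$ accordingly. A *normal form* is a transformation

$$\mathcal A_0(X)=\big(X_{11},\ X_{12},\ \mathcal B(X_{13}),\ \mathcal L(X_{22})\big). \tag{3.1}$$

Here $\mathcal B$ is an arbitrary linear map. Either $n_2=0$, or $n_2\ge2$ and $\mathcal L$ is one of

$$\begin{aligned}
&\text{(I)}&&\mathcal L(Y)=Y-\tfrac{\operatorname{tr}Y}{n_2}I,\\
&\text{(II)}&&\mathcal L(Y)=Y-MYM^\top,\quad M=\operatorname{Diag}(I_s,-I_t),\quad s,t\ge1,\\
&\text{(III)}&&\mathcal L(Y)=Y-MYM^\top,\quad M=\begin{bmatrix}0&-I\\I&0\end{bmatrix}.
\end{aligned}$$

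We call $\mathcal K=\ker\mathcal L\subseteq\mathcal S(N)$ the *core*. As $\mathcal B$ varies, the kernels of (3.1) are precisely the subspaces $\mathcal V$ with

$$\mathcal V_0\subseteq\mathcal V\subseteq\mathcal K+F\odot\mathbb R^n,\qquad\text{where }\ \mathcal V_0=\mathcal K+F\odot(N+F). \tag{3.2}$$

For $X\succeq0$, let $\Sigma(X)=X_{22}-X_{21}X_{11}^\dagger X_{12}$ and
$$\mu(X)=\operatorname{rank}X_{11}+\nu(\Sigma(X)).$$
Here $\nu(Y)=\operatorname{rank}(Y-\lambda_{\min}(Y)I)$ in case (I), $\nu(Y)=\frac12\operatorname{rank}\mathcal L(Y)$ in cases (II) and (III), and $\nu=0$ if $n_2=0$. Note that $\nu(Y)=0$ exactly when $Y\in\mathcal K$.

**PROPOSITION 3.1.** *Every normal form is totally exact, and the minimal rank in the fiber of $X$ is $\mu(X)$.*

*Proof.* The function $\mu$ is constant on fibers. By Proposition 2.2, it suffices to show that $\operatorname{rank}X=\mu(X)$ whenever $U=\operatorname{ran}X$ is acyclic.

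Since $U\cap F=\{0\}$, deleting the third block row and column preserves the rank. So $\operatorname{rank}X=\operatorname{rank}X_{11}+\operatorname{rank}\Sigma$, where $\Sigma=\Sigma(X)$. Moreover, $D=\operatorname{ran}\Sigma$ consists of those $y$ for which $(0,y,f)\in U$ for some $f$.

If a nonzero matrix $\sum y_iy_i^\top$ with $y_i\in D$ belonged to $\mathcal K$, lifting the $y_i$ to $U$ would give a nonzero semidefinite element of $\mathcal V_0\cap\mathcal S(U)$. This is impossible. In case (I) it follows that $\Sigma$ is singular. In the other cases it follows that the $M$-invariant subspace $D\cap MD$ is zero, so $\Sigma-M\Sigma M^\top$ has rank $2\operatorname{rank}\Sigma$. Thus $\nu(\Sigma)=\operatorname{rank}\Sigma$ in all cases. $\square$

In the next three statements, **$\mathcal A$ is assumed to be totally exact**. By Proposition 2.2, every circuit $C$ is the range of some $P_C\succeq0$ in $\mathcal V$. Every nonzero element of $\mathcal V_C$ is nonsingular on $C$, so $\mathcal V_C=\mathbb RP_C$. Applying Proposition 2.3(c) to $\pm Z$ gives two rules for $Z\in\mathcal V$.

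**(R1)** If $Z$ is indefinite and $\operatorname{ran}Z$ has an independent hyperplane, then $\operatorname{rank}Z=2$.

**(R2)** If $i_\pm(Z)\ge2$ and $\operatorname{ran}Z$ has an independent subspace of codimension two, then $\operatorname{rank}Z=4$.

Let $\Theta=\{x:xx^\top\in\mathcal V\}$.

**LEMMA 3.2.** *If all circuits are one-dimensional, then $\Theta$ is a subspace or a union of two subspaces.*

*Proof.* We first show that for $x,y,z\in\Theta$, one of $x\odot y$, $y\odot z$, $z\odot x$ lies in $\mathcal V$. If the vectors are linearly dependent, this follows by writing one of them in terms of the others and expanding its square.

Otherwise, apply (R1) to $xx^\top+yy^\top-zz^\top$. Every plane in their span is dependent, so it contains a nonzero vector of $\Theta$. A nonsingular ternary form is definite on some plane. Hence every $Q\in\mathcal R$ is singular on the span, which means
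$$(x^\top Qy)(y^\top Qz)(z^\top Qx)=0.$$
One of these three linear functions must vanish on all of $\mathcal R$, as claimed.

If $\Theta$ is not a subspace, choose $x,y\in\Theta$ with $x\odot y\notin\mathcal V$. Set
$$F_1=\operatorname{span}\{z\in\Theta:z\odot y\notin\mathcal V\},\qquad F_2=\operatorname{span}\{z\in\Theta:z\odot x\notin\mathcal V\}.$$
The claim gives $\mathcal S(F_i)\subseteq\mathcal V$, so $F_1\cup F_2\subseteq\Theta$. If $z\in\Theta$ is in neither generating set, then $z+x$ and $x$ are both in the first one, so $z\in F_1$. $\square$

**LEMMA 3.3.** *Let $C$ be a circuit of dimension $k\ge2$.*

*(i) If $\mathcal V_{C+\mathbb Rx}\ne\mathbb RP_C$, then $C+\mathbb Rx$ contains a nonzero vector of $\Theta$.*

*(ii) $\Theta=\{f:f\odot C\subseteq\mathcal V\}$. In particular, $\Theta$ is a subspace.*

*Proof.* (i) Let $Z\in\mathcal V_{C+\mathbb Rx}\setminus\mathbb RP_C$. In suitable coordinates on $C\oplus\mathbb Rx$,
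$$P_C=\begin{bmatrix}I&0\\0&0\end{bmatrix},\qquad Z=\begin{bmatrix}D&v\\v^\top&\gamma\end{bmatrix},\qquad (v,\gamma)\ne0.$$

If $\gamma\ne0$, scale to $\gamma=1$ and put $t=\lambda_{\max}(D-vv^\top)$. Then $Z-tP_C$ is the sum of $(x+v)(x+v)^\top$ and a negative semidefinite matrix whose range is a proper subspace of $C$. That subspace is independent. By (R1), $Z-tP_C$ has rank one or is indefinite of rank two.

If $\gamma=0$, let $D_0$ be the compression of $D$ to $C\cap v^\perp$, and let $t$ be an eigenvalue of $D_0$. For some $a\in C$,
$$Z-tP_C=(D_0-tI_{k-1})+v\odot(x+a).$$
This matrix is indefinite, and its range meets $C$ in a proper subspace of $C$. By (R1),

$$Z-tP_C=v\odot(x+a). \tag{3.3}$$

The range of an indefinite element of $\mathcal V$ is not a circuit. So if it is a plane, it contains a one-dimensional circuit. This proves (i).

(ii) Let $0\ne f\in\Theta$ and $G=C\oplus\mathbb Rf$, with coordinates as above. By (R1) applied to $P_C-ff^\top$, every hyperplane of $G$ is dependent, and hence not acyclic. Thus no form in $\mathcal R|_G$ has $k$ positive eigenvalues. These forms have the shape
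$$\begin{bmatrix}D&u\\u^\top&0\end{bmatrix},\qquad\operatorname{tr}D=0,$$
and every traceless $D$ occurs.

Suppose the pair $(0,w)$ occurs with $w\neq0$. Choose an occurring pair $(D,u)$ with $D$ positive definite on $w^\perp$. For large $\tau$, $D$ is positive definite on $(u+\tau w)^\perp$. The form given by $(D,u+\tau w)$ then has $k$ positive eigenvalues, a contradiction. Consequently $u$ is a linear function of $D$. By duality, every $v\in C$ is also the off-diagonal block of some element of $\mathcal V_G$.

Let $k=2$. All forms in $\mathcal R|_G$ are singular, so $u^\top Du=0$. Identify $C$ with $\mathbb C$. For $D=\left[\begin{smallmatrix}\cos\theta&\sin\theta\\\sin\theta&-\cos\theta\end{smallmatrix}\right]$, linearity gives $u=\alpha e^{i\theta}+\beta e^{-i\theta}$ with fixed $\alpha,\beta\in\mathbb C$. Therefore
$$0=\operatorname{Re}(e^{-i\theta}u^2)=\operatorname{Re}\big(\alpha^2e^{i\theta}+2\alpha\beta e^{-i\theta}+\beta^2e^{-3i\theta}\big)$$
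for all $\theta$. This forces $\beta=0$ and then $\alpha=0$. Hence $f\odot C\subseteq\mathcal V$.

Let $k\ge3$. Subtracting multiples of $ff^\top$ and using (3.3), we find for each nonzero $v\in C$ some $a_v\in C$ with $v\odot(f+a_v)\in\mathcal V$. If $a_v\notin\mathbb Rv$, adding $ff^\top$ gives an indefinite matrix of rank three whose range contains the independent plane $\operatorname{span}\{v,a_v\}$. This contradicts (R1), so $a_v=\alpha_vv$. For linearly independent $v,w\in C$, the matrix
$$\alpha_{v+w}(v+w)(v+w)^\top-\alpha_vvv^\top-\alpha_www^\top$$
lies in $\mathcal V_C$ and has rank less than $k$. It is therefore zero, and its three coefficients vanish. Again $f\odot C\subseteq\mathcal V$.

Conversely, let $f\ne0$ satisfy $f\odot C\subseteq\mathcal V$. No nonzero vector of $C$ has this property, so $f\notin C$. By (i), $f+u\in\Theta$ for some $u\in C$. The inclusion just proved gives $u\odot C\subseteq\mathcal V$, so $u=0$. $\square$

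**PROPOSITION 3.4.** *In suitable coordinates there is a space $\mathcal V_0$ as in (3.2) such that $\mathcal V_0\subseteq\mathcal V$ and $P_C\in\mathcal V_0$ for every circuit $C$.*

*Proof.* Suppose first that all circuits are one-dimensional. If $\Theta$ is a subspace, take $F=\Theta$ and $N=\{0\}$. Otherwise $\Theta=F_1\cup F_2$ by Lemma 3.2. Then $\mathcal V_0=\mathcal S(F_1)+\mathcal S(F_2)$ works, with $F=F_1\cap F_2$ and a core of type (II).

Now suppose some circuit has dimension at least two. Let $F=\Theta$, let $L$ be the sum of all circuits, and write $L=N\oplus F$. Lemma 3.3(ii) gives $F\odot L\subseteq\mathcal V$. Projection onto $N$ along $F$ changes each matrix of $\mathcal S(L)$ by an element of $F\odot L$. It therefore maps each circuit of dimension at least two isomorphically onto a circuit in $N$. So $N$ is the sum of its circuits, and it suffices to find a core in $\mathcal V_N$ containing $P_C$ for all circuits $C\subseteq N$. By Lemma 3.3(i),

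$$\mathcal V_{C+\mathbb Rx}=\mathbb RP_C\qquad\text{for all circuits }C\subseteq N\text{ and all }x\in N. \tag{3.4}$$

If $N$ contains only one circuit, we obtain type (I). Assume it contains several.

*Step 1: the circuits in $N$ are planes.* Fix one, $C$, and choose another, $C'$, so that $G=C+C'$ has least dimension. A hyperplane of $G$ containing $C$ contains no other circuit. Thus $G$ has an independent subspace of codimension two. By (3.4), both $C$ and $C'$ have codimension at least two in $G$. For generic $t>0$, the matrix $P_C-tP_{C'}$ has range $G$ and satisfies $i_\pm\ge2$. Rule (R2) gives $\dim G=4$, so $\dim C=2$.

It now follows from (3.4) that distinct circuits in $N$ meet only in $0$, and that $\mathcal V_N$ has no element of rank three.

*Step 2: two circuits determine a complex structure.* For a map $J$ with $J^2=-I$, let $\operatorname{Fix}(J)$ be the space of symmetric $Z$ with $JZJ^\top=Z$. It is spanned by the matrices $zz^\top+(Jz)(Jz)^\top$.

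Take any two circuits $C,C'\subseteq N$, with coordinates on $C\oplus C'$ in which $P_C=\operatorname{Diag}(I,0)$ and $P_{C'}=\operatorname{Diag}(0,I)$. By (R1) for $P_C-P_{C'}$, every hyperplane of $C\oplus C'$ contains a circuit. This circuit is unique. It depends continuously on the hyperplane, because the dependent planes form a closed set.

A third circuit $C''$ in $C\oplus C'$ is the graph of an invertible $T:C\to C'$. Write $P_{C''}=\Gamma S\Gamma^\top$, where $\Gamma=\left[\begin{smallmatrix}I\\T\end{smallmatrix}\right]$ and $S\succ0$. For $\sigma,\tau>0$, Schur complements show that
$$P_{C''}-\sigma^{-1}P_C-\tau^{-1}P_{C'}\qquad\text{and}\qquad S^{-1}-\sigma I-\tau T^\top T$$
have equal nullity. This nullity is never one. Hence $S^{-1}-\tau T^\top T$ is scalar for all small $\tau>0$, so $S$ and $T^\top T$ are scalar.

The hyperplanes containing neither $C$ nor $C'$ have normals in the connected set $(\mathbb R^2\setminus\{0\})^2$. Thus $\det T$ has constant sign, which we make positive by reflecting $C'$. Identify $C$ and $C'$ with $\mathbb C$. Then all circuits in $C\oplus C'$ are complex lines, and their matrices are multiples of orthogonal projectors. Each real hyperplane contains just one complex line, so every complex line is a circuit. Hence $\operatorname{Fix}(J)\subseteq\mathcal V$ for this complex structure $J$.

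*Step 3: these structures are compatible.* Let $N'\subseteq N$ have largest dimension among the subspaces carrying a complex structure $J$ with $\operatorname{Fix}(J)\subseteq\mathcal V$. Its complex lines are circuits. If $N'\ne N$, there is a circuit $C\subseteq N$ not contained in $N'$, and then $C\cap N'=\{0\}$. Exactly two complex structures $\pm J_C$ on $C$ fix $P_C$.

By Step 2, for each complex line $D\subseteq N'$ there is a sign $\varepsilon$ with $\operatorname{Fix}(J|_D\oplus\varepsilon J_C)\subseteq\mathcal V$. Only one sign works, since otherwise two distinct circuits would share a nonzero vector. Each sign defines a closed subset of the connected set of complex lines, so $\varepsilon$ is constant. Every vector of $N'\oplus C$ lies in some $D\oplus C$. Thus $\operatorname{Fix}(J\oplus\varepsilon J_C)\subseteq\mathcal V$, contradicting maximality.

So $N'=N$. Every circuit in $N$ shares a nonzero vector with a complex line and therefore equals it. We obtain a core of type (III). $\square$

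**THEOREM 3.5.** *A linear transformation $\mathcal A:\mathcal S^n\to\mathbb R^m$ is totally exact if and only if, for some invertible $T$, the map $X\mapsto\mathcal A(TXT^\top)$ has the same kernel as a normal form (3.1).*

*Proof.* Condition (c) of Proposition 2.2 depends only on the kernel and is invariant under congruence. Sufficiency therefore follows from Proposition 3.1.

For necessity, take $\mathcal V_0$ from Proposition 3.4, with its function $\mu$. Given $X\succeq0$, choose a minimal element $X'$ of $(X+\mathcal V_0)\cap\mathcal S_+^n$. It has rank $\mu(X)$. Its range contains no circuit of $\mathcal V$, because all $P_C$ lie in $\mathcal V_0$. So $X'$ is also minimal for $\mathcal V$. By total exactness, $\mu$ is constant on the fibers of $\mathcal A$.

Let $Z\in\mathcal V$. By (3.2), we must show that $Z_{11}=0$, $Z_{21}=0$ and $Z_{22}\in\mathcal K$.

Suppose $n_2=0$ and $Z_{11}\ne0$. After changing the sign of $Z$, there is a unit vector $h$ with $h^\top Z_{11}h>0$. Put $X=\operatorname{Diag}(\tau(I-hh^\top),0)$. For large $\tau$, and then large $\tau'$, the matrix $X+Z+\tau'\operatorname{Diag}(0,I)$ is positive definite. It lies in the fiber of $X$ but has a larger value of $\mu$, a contradiction.

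Suppose $n_2\ge2$. For any $n_2\times n_1$ matrix $R$, take
$$X=\begin{bmatrix}I&R^\top&0\\R&I+RR^\top&0\\0&0&I\end{bmatrix}\succ0.$$
Then $\Sigma(X)=I\in\mathcal K$, so $\mu(X)=n_1$. Consequently $\Sigma(X+\epsilon Z)\in\mathcal K$ for small $\epsilon$. Differentiation gives
$$Z_{22}-Z_{21}R^\top-RZ_{12}+RZ_{11}R^\top\in\mathcal K.$$
Put $R=xh^\top$ and separate the degrees in $x$. We get
$$Z_{22}\in\mathcal K,\qquad x\odot Z_{21}h\in\mathcal K,\qquad (h^\top Z_{11}h)\,xx^\top\in\mathcal K$$
for all $x$ and $h$. None of the three cores contains $y\odot N$ with $y\ne0$. Hence $Z_{21}=0$ and $Z_{11}=0$. $\square$

The classification makes exactness verifiable from the data.

**THEOREM 3.6.** *Let $\mathcal A$ be given by rational matrices.*

*(i) Total exactness can be decided in polynomial time.*

*(ii) It is coNP-hard to decide whether, for all feasible $b$, every solution of $(P_{1,I})$ solves $(P)$.*

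*Proof.* (i) Compute
$$\mathfrak h=\{A\in\mathbb R^{n\times n}:AZ+ZA^\top\in\mathcal V\ \text{ for all }Z\in\mathcal V\},$$
the unital associative algebra $\mathfrak a$ that it generates, and the radical
$$\mathfrak r=\{A\in\mathfrak a:\operatorname{tr}(AA')=0\ \text{ for all }A'\in\mathfrak a\}$$
(Dickson's criterion; see [6]). Then compute $E_j=\mathfrak r^j\mathbb R^n$ for $0\le j\le n$. This is rational linear algebra of polynomial bit complexity, since bases can be selected among products of at most $n^2$ generators.

Suppose $\mathcal V$ satisfies (3.2). We claim that $F$ is one of the $E_j$. The set $\Theta$ is either $F$ or a union of two non-nested subspaces with intersection $F$. Hence $F=\{f:f+\Theta\subseteq\Theta\}$. For $A\in\mathfrak h$, congruence by $e^{tA}$ preserves $\mathcal V$, so $F$ is $\mathfrak a$-invariant.

If $f\in F$, $h\perp F$ and $Z\in\mathcal V$, then $Zh\in N+F$, so $f\odot Zh\in\mathcal V$. Thus $fh^\top\in\mathfrak h$. It follows that every invariant subspace either lies in $F$ or contains $F$.

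If $F=\{0\}$, then $F=E_n$. Otherwise choose $j$ with $E_{j+1}\subsetneq F\subseteq E_j$. The module $E_j/E_{j+1}$ is semisimple, so $F/E_{j+1}$ has an invariant complement. Its preimage does not contain $F$, and therefore lies in $F$. Hence $F=E_j$.

For each candidate $F=E_j$, let $\Pi$ be the orthogonal projector onto $F^\perp$. Put $\mathcal K=\Pi\mathcal V\Pi$, and let $N$ be the sum of the ranges of its elements. Test whether $\mathcal K+F\odot(N+F)\subseteq\mathcal V$, and whether $\mathcal K$ is zero or congruent on $N$ to a core. By the claim and Theorem 3.5, some candidate passes exactly when $\mathcal A$ is totally exact. The cores are recognized as follows.

- For (I), test whether $\dim N\ge2$ and $\mathcal K$ is spanned by a definite matrix.
- For (II), find a nonscalar $M'$ with $M'Z=ZM'^\top$ for all $Z\in\mathcal K$. Test whether its minimal polynomial is quadratic with distinct real roots, and whether this equation defines $\mathcal K$.
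- For (III), find $M'\ne0$ with $M'Z=-ZM'^\top$ for all $Z\in\mathcal K$. Test whether $M'^2$ is a negative multiple of $I$, and whether this equation defines $\mathcal K$.

Any choice of $M'$ will do, since for the true cores the solution spaces are $\operatorname{span}\{I,M\}$ and $\mathbb RM$, respectively.

(ii) We use the Motzkin–Straus theorem [14], as in the known hardness proof for tensor norms [7]. Take a graph with at least one edge and clique number $\omega$, and an integer $k$ between $2$ and the number of vertices. Let $C_0=0$, and let $C_1,\dots,C_q$ list the matrix $(e_i\odot e_j)/(2(k-1))$ exactly $2k(k-1)$ times for each edge $ij$. With $C(y)=\sum_l y_lC_l$ and $\sigma=\max_{\|y\|=1}\lambda_{\max}(C(y))$, we have
$$\sigma^2=\max_{\|x\|=1}\sum_l(x^\top C_lx)^2=\frac k{k-1}\Big(1-\frac1\omega\Big).$$
Thus $\sigma<1$ exactly when $\omega<k$.

For $z=(\alpha,w,x)$, define $\mathcal A$ by $\mathcal A(zz^\top)_l=2\alpha w_l+x^\top C_lx$, $0\le l\le q$. Every $b$ has a solution of rank at most one. For a unit vector $y$, put
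$$Y(y)=I-\mathcal A^*(y)=\begin{bmatrix}1&-y^\top\\-y&I\end{bmatrix}\oplus(I-C(y)).$$
On each fiber, $\operatorname{tr}X$ and $\langle Y(y),X\rangle$ differ by a constant.

If $\sigma<1$ and $b\ne0$, take $y=b/\|b\|$. Then $Y(y)\succeq0$ has kernel spanned by $z=(1,y,0)$, and $\frac12\|b\|zz^\top$ is feasible. So all trace minimizers have rank one. The case $b=0$ is trivial.

If $\sigma\ge1$, then $C_0=0$ and continuity give a unit $y$ with $\lambda_{\max}(C(y))=1$. The projector onto the kernel of $Y(y)\succeq0$ minimizes the trace in its fiber and has rank at least two. So the property in (ii) holds exactly when $\omega<k$. $\square$

Total exactness allows $(P)$ to have many solutions. We now turn to the equivalence established in [12], where the solution sets coincide. Condition (a) below involves no weights.

**THEOREM 3.7.** *The following are equivalent:*

*(a) for every feasible $b$, problems $(P)$ and $(P_{1,I})$ have the same solution set;*

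*(b) for every feasible $b$, problem $(P)$ and all problems $(P_{p,W})$ have one and the same unique solution;*

*(c) every fiber has a least element in the semidefinite order;*

*(d) $\mathcal V=\mathbb RP$ for some $P\succeq0$, or $\mathcal V=\mathcal S(F)$ for some subspace $F$.*

*Proof.* If $\mathcal V=\mathbb RP\ne\{0\}$, each fiber is a half-line in the direction $P$. If $\mathcal V=\mathcal S(F)$, only one diagonal block varies, and the least element is obtained by making its Schur complement zero. So (d) implies (c). A least element is the only minimal one, so (c) implies (b). Clearly (b) implies (a).

We prove that (a) implies (d) by induction on $n$. The cases $n\le1$ and $\mathcal V=\mathcal S^n$ are trivial. We may assume that $\mathcal A$ is onto $\mathbb R^m$ with $m\ge1$.

By (a) and Lemma 2.1, the convex set of trace minimizers in a fiber consists of extreme points. It is therefore a single matrix $X(b)$. Let $\Omega$ be the interior of the convex cone $\mathcal A(\mathcal S^n_+)$. The function $\operatorname{tr}X(b)$ is convex, hence continuous on $\Omega$. By compactness and uniqueness, $X(b)$ is continuous there too.

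Let $g\ge1$ be the least dimension of a subspace $U$ with $\mathcal V+U\odot\mathbb R^n=\mathcal S^n$, and put $c=n-g$. The differential of $\Gamma\mapsto\mathcal A(\Gamma\Gamma^\top)$ has image $\mathcal A(\operatorname{ran}\Gamma\odot\mathbb R^n)$. So this map is a submersion on a dense open set of $n\times g$ matrices. By Sard's theorem, its image on $n\times(g-1)$ matrices has measure zero.

*Step 1: let $X\succeq0$ have rank at most $g$, and put $b=\mathcal A(X)$. If $b\in\Omega$ or $X$ is minimal, then $X=X(b)$.*

By the preceding facts, $X$ is a limit of semidefinite matrices of rank $g$ whose fibers contain no matrix of smaller rank. These minimize the trace by (a). If $b\in\Omega$, continuity gives the assertion.

If $b\notin\Omega$, a supporting hyperplane gives a nonzero $Q\succeq0$ in $\mathcal R$ with $QX=0$. Every fiber meeting $\mathcal S(\ker Q)$ lies in that space, so the restriction of $\mathcal A$ to it satisfies (a). By induction these fibers have least elements. A minimal $X$ is then least, and equals $X(b)$.

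*Step 2: every acyclic $U$ of dimension $g$ satisfies*

$$\mathcal V\oplus(U\odot\mathbb R^n)=\mathcal S^n. \tag{3.5}$$

Let $Z=\Gamma\Delta^\top+\Delta\Gamma^\top\in\mathcal V$, where the columns of $\Gamma$ are a basis of $U$. Acyclicity is an open condition by Lemma 2.1(iii). So for small $\epsilon$, both matrices $(\Gamma\pm\epsilon\Delta)(\Gamma\pm\epsilon\Delta)^\top$ are minimal. They differ by $2\epsilon Z$, and Step 1 gives $Z=0$. Thus the sum in (3.5) is direct.

Now take a subspace $U$ as in the definition of $g$. A semidefinite matrix with range $U$ is mapped into $\Omega$, so it is minimal by Step 1. Hence (3.5) holds for this $U$, and
$$\dim\mathcal V=c(c+1)/2.$$
Counting dimensions gives (3.5) in general.

If $c=0$, then $\mathcal V=\{0\}$. If $c=1$, then $\mathcal V=\mathbb RZ$. Were $Z$ indefinite, all subspaces would be acyclic. A nonzero $h$ with $h^\top Zh=0$ would then give $Z\in h^\perp\odot\mathbb R^n$, contrary to (3.5). So we may assume $c\ge2$.

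*Step 3: $X(b)$ has rank exactly $g$ for all $b\in\Omega$.*

By (3.5), the manifold of semidefinite matrices of rank $g$ has dimension $m$, and those of higher rank have larger dimension. By Sard's theorem, almost every fiber meets each of the latter in an empty or an infinite set. Since $(P)$ has a unique solution, $\operatorname{rank}X(b)\le g$ almost everywhere. By continuity this holds on all of $\Omega$.

Suppose $\operatorname{ran}X(b)\subseteq U_0$ with $\dim U_0=g-1$ and $b\in\Omega$. For $x\notin U_0$, add to $X(b)$ the projector onto $U_0+\mathbb Rx$. The sum is still mapped into $\Omega$, so $U_0+\mathbb Rx$ is acyclic by Step 1.

Put $E=\mathbb R^n/U_0$, of dimension $c+1$. By (3.5), $\mathcal V$ maps injectively onto a subspace $\overline{\mathcal V}\subseteq E\odot E$ containing no nonzero product $x\odot y$. Its codimension is $c+1$. The map $(x,y)\mapsto x\odot y+\overline{\mathcal V}$ then contradicts Lemma 2.4.

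*Step 4: no subspace of dimension $g+1$ is acyclic.*

By Step 3, the spaces $\operatorname{ran}X(b)$ form a vector bundle over the convex set $\Omega$. This bundle is orientable. Suppose $u_1,\dots,u_{g+1}$ is an orthonormal basis of an acyclic subspace. Let $X_\theta$ be the projector onto
$$\operatorname{span}\{u_1,\dots,u_{g-1},\ u_g\cos\theta+u_{g+1}\sin\theta\},\qquad0\le\theta\le\pi.$$
By (3.5), $b_\theta=\mathcal A(X_\theta)$ is a loop in $\Omega$, and $X(b_\theta)=X_\theta$ by Step 1. The displayed basis returns with the opposite orientation, a contradiction.

To finish, note that $X(0)=0$, so $0\notin\Omega$ by Step 3. Hence $\mathcal R$ contains a nonzero $Q\succeq0$. All semidefinite elements of $\mathcal V$ lie in $\mathcal V_{\ker Q}$, which by induction has one of the forms in (d). Since $g+1<n$, Step 4 forces $\mathcal V_{\ker Q}=\mathcal S(F)$ with $\dim F\ge c$. As $\dim\mathcal V=c(c+1)/2$, we conclude that $\mathcal V=\mathcal S(F)$. $\square$

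The theorem of [12] restricts the right-hand side to the form $-BB^\top$, so it is not a special case of Theorem 3.7. For rational coefficients, Theorem 3.6(i) decides whether exactness of all weighted relaxations survives when that restriction is dropped. For the ordinary Lyapunov equation with diagonalizable $A$, the answer depends only on the spectrum.

**COROLLARY 3.8.** *Let $A\in\mathbb R^{n\times n}$ be diagonalizable over $\mathbb C$, and let $\Lambda$ be the set of its eigenvalues $\lambda$ for which $-\lambda$ is also an eigenvalue. Then $X\mapsto AX+XA^\top$ is totally exact if and only if $\Lambda$ is $\emptyset$, $\{0\}$, or $\{\pm i\omega\}$ for some $\omega>0$.*

*Proof.* The complexified kernel is spanned by the products $u\odot v$ of eigenvectors with opposite eigenvalues. In the three listed cases the kernel is $\{0\}$, $\mathcal S(\ker A)$, or a core of type (III).

Suppose $\lambda\in\Lambda$ has nonzero real part. The real and imaginary parts of eigenvectors for $\pm\lambda$ span a dependent invariant subspace $U$. If $Z\in\mathcal V_U$ is semidefinite and $w$ is an eigenvector of $(A|_U)^\top$, then $w^*Zw=0$, so $Zw=0$. These $w$ span, so $U$ is acyclic. Total exactness fails by Proposition 2.2.

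In the remaining case, $\Lambda$ contains $i\omega$ and $i\omega'$ with $\omega>\omega'\ge0$. Let $C,C'$ be corresponding minimal real invariant subspaces. Then $\mathcal V_{C+C'}$ is spanned by two semidefinite matrices with ranges $C$ and $C'$. Their difference violates (R1). $\square$

## 4. Conclusions.

We have classified the real linear equality constraints for which all weighted Schatten relaxations with $0<p\le1$ are exact for every right-hand side. Apart from Schur complements, the only mechanisms are a shift by the smallest eigenvalue and two Stein equations. These two prescribe a rectangular matrix and a complex symmetric matrix, respectively, and correspond to the singular value and Takagi factorizations [9]. For rational data, the classification gives a polynomial time test. We have also shown that the rank and trace problems coincide for every right-hand side only when all fibers have least elements.

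If only some $p<1$ is required, the class is strictly larger. For instance, it contains every transformation with $m\le2$, since nonzero extreme points then have rank one [16]. Proposition 2.3 characterizes this class, but we have not obtained normal forms for it. The complex Hermitian case also remains open.
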